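# Mutual Learnability Equals Online Learnability for Three or More Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents with no teacher must form a shared concept out of their disagreements. Wang and Gasser introduced this problem as *mutual online concept learning* and gave a sufficient condition for one algorithm to converge. This paper determines when *any* algorithm can converge, for every concept class with finitely many labels and every population of at least three agents. We require a bounded number of mistakes, and we forbid unanimity on a label that no agent started with. We prove that $N\ge3$ agents meeting in pairs can achieve this if and only if the class has finite Littlestone dimension $d$. When $d$ is finite and learners are drawn at random, identical anonymous agents that exchange only labels need $O(N^3(d+1)\log(kN))$ mistakes for $k$ labels, at any fixed confidence. When $d$ is infinite, neither shared randomness nor bounded broadcast messages can help. Two agents are an exception: with a single mistake, they can agree on concepts from classes that no learner can acquire from a teacher with bounded mistakes.

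**Categories and Subject Descriptors**

I.2.11 [**Distributed Artificial Intelligence**]: Multiagent systems; I.2.6 [**Artificial Intelligence**]: Learning

**Keywords**

Mutual learning, Mistake bounds, Littlestone dimension, Consensus, Language evolution

## 1. INTRODUCTION

A community that develops its own vocabulary or ontology has no authority to consult. When two members label an object differently, neither knows who should change, and a change that repairs one disagreement may create others. Wang and Gasser [23] formalized this situation and asked when the concepts of such a community can converge. Their mutual perceptron theorem gives a mistake bound for linear threshold concepts, provided that the margins occurring during the run stay within a factor of $3/2$ of one another.

For a single learner with a fixed teacher, the corresponding question has a complete answer. A mistake bound exists exactly when the concept class has finite Littlestone dimension [19, 8]. There are reasons to doubt both halves of that answer for a population. Mutual learning could be harder, because the feedback comes from agents who are themselves learning. It could be easier, because there is no target to identify and the agents are free to compromise.

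We prove that the answer carries over exactly when there are at least three agents:

1. If the Littlestone dimension $d$ is finite, any number of agents can converge. With distinct ranks, they can do so deterministically under every schedule of meetings (Theorem 2).

2. If learners are drawn at random, as in [23], identical anonymous agents converge with $O(N^3(d+1)\log(kN))$ mistakes (Theorem 3). Some classes require $\Omega(Nd)$ mistakes from protocols of this kind (Theorem 6).

3. If $d$ is infinite, no protocol for three or more agents has a mistake bound, even with a small guaranteed probability of success (Theorem 4).

4. Two agents can agree on strictly more classes, including thresholds on the real line. They cannot agree on halfplanes (Theorem 5).

Thus the collective design of a concept is more powerful than instruction for a pair of agents, and the advantage disappears when a third agent joins.

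## 2. FRAMEWORK OF MUTUAL LEARNABILITY

The framework has six elements.

**Concept**
A concept is a function from an instance space $X$ to a finite label set $Y$, where $k=|Y|\ge2$. The agents know a nonempty class $H$ of concepts. Each of the $N\ge2$ agents starts with a private concept $h_i\in H$. At the beginning of each round, every agent holds one concept, which need not belong to $H$.

**Game**
In round $t$, two agents, called the teacher and the learner, see an instance $x_t$. Each labels it with its current concept. The round is a *mistake* if the labels differ. The other agents do not see $x_t$. An instance is *contested* if the $N$ current concepts do not all agree on it.

**Pairing**
We consider three environments, each a special case of the next.

- *Uniform pairs.* The instances are fixed in advance, and each ordered pair of players is drawn independently and uniformly.
- *Random learners.* An adversary who sees the past and all current states chooses the teacher and the instance. The learner is then drawn uniformly from the other agents. This includes the game of [23].
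- *Arbitrary pairs.* The adversary also chooses the learner.

**Protocol**
In a *plain* protocol, an agent changes state only after a mistake in which it took part. It sees the instance, its role and the two labels, and it may toss private coins. It does not learn who its partner was.

A *general* protocol also gives the agents names, a clock, a common random source $\omega$ and a *public record*. For each past round, the record lists the pair, the two labels, and a message from every agent. Messages come from a finite alphabet that the protocol fixes for that round. An agent's concept and messages are arbitrary functions of $\omega$, the record, its initial concept and the instances it has seen, measurable in $\omega$.

**Grounding**
A run is *grounded* if the following holds at all times and for every instance $x$: when all agents give $x$ the same label, that label is one of $h_1(x),\dots,h_N(x)$.

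**Learnability**
The class $H$ is *mutually learnable by $N$ agents* if there are a general protocol, an integer $M$ and a number $p>0$ with the following property. For all initial concepts and all instance sequences, the run under uniform pairs is grounded and has at most $M$ mistakes, with probability at least $p$.

### 2.1 Comments

**Why grounding is required**
Without some such condition, every agent could switch to a fixed default concept after its first mistake. Grounding is the usual validity condition for consensus, applied to each instance. It holds whenever some agent keeps its initial concept. It also holds for the mutual perceptron, whose updates preserve the sum of the weight vectors. If all agents label $x$ alike, then the sum labels $x$ that way, and hence so does some initial vector.

**Strength of the definition**
The definition is deliberately easy to satisfy, which strengthens the impossibility result. Our algorithms for classes of finite dimension are plain and work in the harder environments. As usual for mistake bounds, $M$ is uniform over initial concepts, and the protocol does not control the instances. If the environment keeps presenting contested instances to random learners, a mistake bound forces all concepts to become identical.

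**Closely related work: learning without a fixed teacher**
The closest work is [23], which builds on mutually supervised learning [12]. Cucker, Smale and Zhou [7] prove convergence of a particular population dynamics on convex sets of languages. Juba and Vempala [15] relate semantic communication to online learning when one party adapts to a fixed counterpart. Dmitriev et al. [9] study one learner whose feedback may come from its own earlier hypotheses.

**Closely related work: agreement**
The agreement protocols of [1, 6] use a common prior or revealed outcomes, and allow discussion of the current question. Convex agreement [10] has a validity condition of our kind, with inputs transmitted as bit strings. Kane et al. [16] allow the parties to transmit examples. Korman and Vacus [17] spread one bit from a designated source among agents who see only each other's opinions. None of these works characterizes the classes on which a population can agree.

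### 2.2 Two example scenarios

**A boundary on a line**
Two agents put the boundary between "cold" and "hot" at different real numbers. Any temperature on which they disagree lies between their boundaries. Both can move their boundaries there, and no further mistake occurs. A third agent, however, did not see that temperature and must somehow find it. Theorem 4 shows that no protocol overcomes this difficulty. The same applies to several categories on a continuum, the setting of the category game [21], when there is no limit on perceptual resolution.

**Vocabularies and grammars**
A vocabulary assigns one of $k$ words to each of $v$ meanings, and the class of vocabularies has dimension $v$. Every finite class has dimension at most $\log_2|H|$. This gives $O(s\log s)$ for languages of $s$-state deterministic automata over a fixed alphabet, and $O(n^2)$ for linear threshold concepts on $\{0,1\}^n$. Theorem 3 gives polynomial mistake bounds for all three, with no margin condition.

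## 3. SINGLE-AGENT ONLINE LEARNABILITY

Consider a complete binary tree with an instance at each internal node and two distinct labels on the edges below it. The class $H$ *shatters* the tree if every path from the root to a leaf agrees with some concept in $H$. The *Littlestone dimension* $d$ is the supremum of the depths of shattered trees. It equals the optimal mistake bound of a deterministic learner who is told the correct label after each prediction [19, 8].

Let $f_\sigma$ denote the concept that a learner holds after a finite sequence $\sigma$ of labeled instances. The *$h$-correction sequences* are defined inductively. The empty sequence is one. If $\sigma$ is one and $f_\sigma(x)\ne h(x)$, then so is its extension $\sigma(x,h(x))$.

We need the following known facts.

**THEOREM 1.**
*(a) If $d<\infty$, there is a map $\sigma\mapsto f_\sigma$ such that, for every $h\in H$, every $h$-correction sequence has length at most $d$.*

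*(b) If $d=\infty$, there is a label $y^*$ such that, for every $n$, there are $g_1,\dots,g_n\in H$ and $\xi_1,\dots,\xi_n\in X$ with*
$$g_a(\xi_b)=y^*\iff a\le b .$$

PROOF. For (a), take an optimal learner, defining $f_\sigma$ arbitrarily when $\sigma$ is inconsistent with $H$.

For two labels, (b) is due to Shelah and Hodges [22, 14]; see [2, Theorem 3]. In general, let $H_y$ consist of the indicators $\mathbf 1[h(x)=y]$ for $h\in H$. Suppose every $H_y$ has finite dimension. Run an optimal learner for each, and predict any label whose learner says 1, or an arbitrary label if none does. Each mistake is a mistake of one of these $k$ learners, so $d<\infty$. Hence some $H_{y^*}$ has infinite dimension, and the binary statement applies to it. □

Whenever $d$ is finite, all agents use the same map $f$ from part (a).

## 4. MUTUAL LEARNABILITY FOR MULTIPLE AGENTS

Letting one agent keep its concept while the others run $f$ does not suffice, since the others cannot tell its corrections from those they give each other. We present two algorithms that deal with this problem, and then prove the converse.

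### 4.1 The Patience Algorithm: Arbitrary Pairs

Suppose the agents have distinct positive integer *ranks*. Each knows only its own rank and need not know $N$. Higher ranks will change their concepts more slowly. Speeds that depend on identifiers are a classical device in leader election [11]. Set
$$P_1=1,\qquad P_{r+1}=3P_r^2(kP_r)^d .$$

An agent of rank $r$ divides its own mistakes into *periods* of $P_r$ mistakes, and holds one concept throughout each period. In the first period it holds its initial concept. Afterwards it repeats the following *sweep*:

1. Start a queue containing the empty sequence.
2. Remove the first sequence $\sigma$ and hold $f_\sigma$ for one period.
3. If $|\sigma|<d$, append $\sigma(x,y)$ to the queue for each mistake instance $x$ of that period and each label $y\ne f_\sigma(x)$.
4. Return to step 2 unless the queue is empty.

A sweep has at most $\sum_{j=0}^d((k-1)P_r)^j\le(kP_r)^d$ periods. It therefore has at most $S_r=P_r(kP_r)^d$ mistakes. The agent never uses its partner's label.

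*Definition 1.* Fix $h\in H$. A participant in a mistake at $x$ is *wrong* if its label differs from $h(x)$. At least one participant is wrong. The *height* of the mistake is the largest rank of a wrong participant. A *block* is a set of consecutive mistakes of the population.

The next lemma says that low ranks cannot remain the only wrong ones for long.

**LEMMA 1.** *A block in which all heights are less than $r$ has fewer than $P_r$ mistakes.*

PROOF. For $r=1$ the block is empty. Assume the statement for $r$, and take a block with all heights at most $r$. If no agent has rank $r$, the induction hypothesis suffices. Otherwise consider the agent of rank $r$.

Suppose a whole period of this agent lies in the block. The mistakes of the population from the first to the last mistake of that period number at least $P_r$. By induction one of them has height $r$. So the agent is wrong at least once in the period.

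It follows that no whole sweep lies in the block. Otherwise, let $\sigma$ be a longest $h$-correction sequence used in that sweep. During its period the agent is wrong at some $x$, so $\sigma(x,h(x))$ is a longer $h$-correction sequence. Theorem 1(a) gives $|\sigma|<d$. The longer sequence is therefore queued and used in the same sweep, a contradiction.

The agent's mistakes are divided into its first period and its successive sweeps. The block meets at most two of these segments, since otherwise it contains a whole sweep. So the agent takes part in at most $2S_r$ mistakes of the block. Removing them leaves at most $2S_r+1$ blocks with heights less than $r$. The total length is at most
$$2S_r+(2S_r+1)(P_r-1)<3S_rP_r=P_{r+1}.\qquad\square$$

**THEOREM 2.** *Let $d<\infty$, and let $R$ be the largest rank. Under arbitrary pairs, every run of the Patience Algorithm is grounded and has fewer than $(3k)^{(d+2)^{R-1}}$ mistakes.*

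PROOF. Let $h$ be the initial concept of the agent of rank $R$. If the population made $P_R$ mistakes, this agent would hold $h$ during all of the first $P_R$. Their heights would be less than $R$, contrary to Lemma 1. So there are fewer than $P_R$ mistakes, and the agent never gives up $h$. Hence the run is grounded. Finally, induction gives $P_r\le(3k)^{(d+2)^{r-1}-1}$. □

### 4.2 The Mutual Weighting Algorithm: Random Learners

With random learners we can dispense with ranks and obtain a polynomial bound. Each agent keeps weighted copies of the single-agent learner, as in [20, 3, 5], and shares weight as in [13]. The new ingredient is that a teacher adapts slightly less than a learner.

Fix $0<\delta<1$ and set
$$\theta=\frac1{4N},\quad \lambda=\frac1{64N},\quad D=(d+1)\ln\frac{2k}{\lambda^2},\quad L=\ln\frac3\delta,\quad \rho=\frac{\delta}{400N^2D}.$$

Every agent begins as a *keeper*, which holds its initial concept. At the start it privately declares itself a *candidate* with probability $\min(1,L/N)$. A keeper that is not a candidate *retires* after its first mistake. A candidate keeper retires with probability $\rho$ after each of its mistakes.

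A retired agent is a *follower*. It maintains a finitely supported probability distribution $w$ on sequences $\sigma$, initially concentrated on the empty sequence. It gives $x$ a label $y$ that maximizes $w\{\sigma:f_\sigma(x)=y\}$, with ties broken in a fixed order.

Suppose a follower says $y$ at $x$ and its partner says $y'\ne y$. Its *rate* is $\eta=\lambda$ if it is the learner, and $\eta=(1-\theta)\lambda$ if it is the teacher. It updates in two steps:

1. Multiply $w(\sigma)$ by $1+\eta$ if $f_\sigma(x)=y'$, and by $1-\eta$ if $f_\sigma(x)=y$. Then normalize.
2. From every $\sigma$ simultaneously, move a fraction $\lambda^2$ of its weight to the empty sequence, and a fraction $\lambda^2/k$ to each extension $\sigma(x,y'')$ with $y''\in Y$.

### 4.3 Proof of Convergence

We measure how far the mistakes push the agents toward the concept of one keeper. A follower can absorb only a limited push, while on average each mistake supplies a positive one.

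*Definition 2.* Fix $h\in H$. In a mistake at $x$, the *gain* of a participant who says $y$ and hears $y'$ is
$$\Gamma=\eta\,\big(\mathbf 1[h(x)=y']-\mathbf 1[h(x)=y]\big),$$
where $\eta$ is the rate for its role. Gains are defined for keepers too, and $|\Gamma|\le\lambda$.

**LEMMA 2.** *The gains in any $m$ consecutive updates of one follower sum to at most $D+4\lambda^2m$.*

PROOF. The follower's own label has the largest weight, so the multiplication in step 1 does not increase the total weight. Normalization therefore decreases no weight. Between updates, the empty sequence has weight at least $\lambda^2$.

We track an $h$-correction sequence $\sigma$, starting with the empty sequence just before the first of the $m$ updates.

If $f_\sigma(x)=h(x)$, we keep $\sigma$. The logarithm of its weight increases by at least
$$\ln(1+\Gamma)+\ln(1-2\lambda^2)\ge\Gamma-4\lambda^2 .$$

Otherwise we pass to $\sigma(x,h(x))$. The logarithm of the tracked weight increases by at least
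$$\ln\frac{(1-\lambda)\lambda^2}{k}\ge\Gamma-\ln\frac{2k}{\lambda^2},$$
because $\ln(2(1-\lambda))\ge\lambda$. This case occurs at most $d$ times.

The tracked weight starts at $\lambda^2$ or more and ends at 1 or less. Summing the increments proves the lemma. □

Now fix a keeper $S$, and let $h$ be its concept. The *score* of a mistake is the sum of the gains of its participants other than $S$. Other rounds have score zero. The next lemma explains the unequal rates. They produce progress when the teacher is right, and the chance of drawing $S$ as learner produces progress when the teacher is wrong.

**LEMMA 3.** *Condition on the past, the teacher and the instance $x$. Let $\mu$ be the probability of a mistake, and $\nu$ the probability of a mistake involving $S$. The expected score is at least $\lambda(\theta\mu+\nu/2)$.*

PROOF. If the teacher is $S$, every mistake scores $\lambda$ and $\nu=\mu$. The claim follows from $\theta\le1/2$.

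If the teacher is another agent who says $h(x)$, every mistake scores $\lambda-(1-\theta)\lambda=\theta\lambda$, and $\nu=0$.

Finally, suppose the teacher is wrong. Then $\nu=1/(N-1)\ge4\theta\mu$. A mistake scores $(1-\theta)\lambda$ if the learner is $S$. It scores $-\theta\lambda$ if the learner is another agent who says $h(x)$, and zero if both participants are wrong. The expected score is at least
$$\lambda(\nu-\theta\mu)\ge\lambda(\nu/2+\theta\mu).\qquad\square$$

*Definition 3.* A *phase* starts at a stopping time, with a keeper $S$ chosen using the past. It lasts through the round after which $S$ retires, or forever if $S$ never retires. Let $m$ count its mistakes and $m_S$ those involving $S$. Let $m_K$ count the participations of other keepers in its mistakes.

**LEMMA 4.** *Conditionally on the past at the start of a phase,*
$$\theta\,\mathbb E m+\mathbb E m_S\le128N^2D+2\,\mathbb E m_K .$$

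PROOF. First truncate the phase after a fixed number of rounds. Each mistake causes at most two follower updates. By Lemma 2, the total score is at most $ND+8\lambda^2m+\lambda m_K$. Lemma 3 then gives
$$\lambda\big(\theta\,\mathbb Em+\tfrac12\mathbb Em_S\big)\le ND+8\lambda^2\,\mathbb Em+\lambda\,\mathbb Em_K .$$
Substitute $8\lambda^2=\lambda\theta/2$, rearrange, and multiply by $2/\lambda=128N$. Monotone convergence removes the truncation. □

We can now bound the whole run.

**THEOREM 3.** *Let $d<\infty$ and $N\ge2$. Under random learners, with probability at least $1-\delta$, the Mutual Weighting Algorithm is grounded and makes*
$$O\!\left(\delta^{-2}\ln(3/\delta)\cdot N^3(d+1)\ln(kN)\right)$$
*mistakes. The implied constant is absolute.*

PROOF. Call a candidate *active* until it retires. The run is grounded as long as some candidate is active. There are three ways to be left with none.

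First, there may be no candidate at the start. This has probability at most $e^{-L}=\delta/3$.

Second, the last two may retire together. In a round with exactly two active candidates, the probability that both retire is at most $\rho$ times the probability that at least one does. The latter event occurs in at most one such round. So this case has probability at most $\rho$.

Third, a sole active candidate $S$ may retire. Start a phase when it becomes the only one. Every other keeper retires at its first mistake, so $m_K\le N$. By Lemma 4, $S$ retires with probability
$$\rho\,\mathbb Em_S\le\rho(128N^2D+2N).$$
The last two cases together have probability at most $130\rho N^2D\le\delta/3$.

Next, divide the time during which some candidate is active into successive phases, each with an active candidate as $S$. There are no more phases than candidates, and the expected number of candidates is at most $L$. Over the whole run, keepers take part in mistakes at most $N+L/\rho$ times in expectation. Summing Lemma 4, the expected number of mistakes in these phases is at most
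$$4N\big(128N^2DL+2N+2L/\rho\big)\le3720\,N^3DL/\delta .$$
By Markov's inequality, the number exceeds $3/\delta$ times this bound with probability at most $\delta/3$. The failure probabilities sum to at most $\delta$, and $D=O((d+1)\ln(kN))$. □

### 4.4 Proof of Necessity

Suppose $d=\infty$, and arrange the instances and concepts of Theorem 1(b) on a line. Grounding requires the common label to change somewhere along the line. We show that, on a suitable set of points, an agent's label distribution can change only at a point that it has seen. When $N\ge3$, every point has been missed by somebody.

The first step applies Ramsey's theorem to output probabilities, as Alon et al. [2] do for private learning. It also uses the fact that bounded inner products cannot encode a long order, known as the stability of Hilbert space [18]. We prove the form that we need. All tuples below have distinct entries from $[n]=\{1,\dots,n\}$.

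*Definition 4.* Two tuples have the same *order type* if their entries are ordered alike. Positions $r,s$ are *adjacent* in $z$ if no entry lies strictly between $z_r$ and $z_s$. A function $F$ on tuples *$Q$-separates $r$ from $s$* if
$$F(z)=\langle u(z_{-s}),v(z_{-r})\rangle .$$
Here $z_{-s}$ is $z$ with entry $s$ omitted, and $u,v$ take values of squared norm at most $Q$ in a real Hilbert space.

**LEMMA 5.** *For all $m,J,Q$ and $\varepsilon>0$ there is an $n$ with the following property. Given $J$ functions into $[0,1]$, each defined on tuples of some length at most $m$, there is a set $Z\subseteq[n]$ of size $m$ such that*
$$|F(z)-F(z')|\le\varepsilon$$
*whenever:*

- *$F$ is one of the functions and $Q$-separates $r$ from $s$;*
- *$z,z'$ have entries in $Z$, and $r,s$ are adjacent in $z$;*
- *$z'$ has the order type of $z$ with entries $r$ and $s$ exchanged.*

PROOF. Choose an integer $\ell$ with $4Q/\sqrt\ell\le\varepsilon/3$. For a function on $q$-tuples, color each $q$-element set by listing, for each of its orderings, which interval of length $\varepsilon/3$ contains the value. Apply Ramsey's theorem once for each function. For large $n$, we obtain a set $Z'$ of size $m+2^\ell$ on which every function varies by at most $\varepsilon/3$ within each order type. Let $Z$ be any $m$ elements of $Z'$.

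Take $F,z,z'$ as in the statement. By symmetry assume $z_r<z_s$. Place the entries other than $r,s$ in $Z'$ in their given order, leaving $2^\ell$ slots in the gap where entries $r,s$ belong. Let $u_a$ be the value of $u$ when entry $r$ is in slot $a$. Let $v_b$ be the value of $v$ when entry $s$ is in slot $b$. Then $\langle u_a,v_b\rangle$ is within $\varepsilon/3$ of $F(z)$ for $a<b$, and within $\varepsilon/3$ of $F(z')$ for $a>b$.

For a dyadic interval $I$ of slots, let $u_I,v_I$ be the averages over $I$, and let $I_0,I_1$ be its left and right halves. Then
$$\begin{aligned}|F(z)-F(z')|&\le\tfrac{2\varepsilon}3+|\langle u_{I_0},v_{I_1}\rangle-\langle u_{I_1},v_{I_0}\rangle|\\&\le\tfrac{2\varepsilon}3+\sqrt Q\,\big(\|u_{I_0}-u_{I_1}\|+\|v_{I_0}-v_{I_1}\|\big).\end{aligned}\tag{1}$$
The parallelogram law gives
$$\tfrac14\|u_{I_0}-u_{I_1}\|^2=\tfrac12\big(\|u_{I_0}\|^2+\|u_{I_1}\|^2\big)-\|u_I\|^2 .$$
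Choose the length of $I$ uniformly from $2,4,\dots,2^\ell$, and then choose $I$ uniformly among the dyadic intervals of that length. The expectation of the right side telescopes to at most $Q/\ell$. Thus $\mathbb E\|u_{I_0}-u_{I_1}\|\le2\sqrt{Q/\ell}$, and the same holds for $v$. Averaging (1) proves the lemma. □

*Definition 5.* Round $t$ is *bad* if it is a mistake, or if all agents give $x_t$ one label that none of them gave it initially. Given $M$, let $E_t$ be the event that at most $M$ rounds before $t$ are bad.

In every run,
$$\sum_t\mathbf 1[E_t\text{ holds and round }t\text{ is bad}]\le M+1.\tag{2}$$
A protocol that witnesses mutual learnability with parameters $M,p$ has $\Pr(E_t)\ge p$ for all inputs and all $t$.

The second step says that a bounded public record separates the current instance from anything an agent has missed.

**LEMMA 6.** *Fix a general protocol, the pairs before round $t$, an agent $i$ and a label $y$. Suppose a tuple $z$ specifies the initial concepts and $x_1,\dots,x_t$. Put*
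$$F(z)=\Pr(E_t\text{ holds and agent }i\text{ gives }x_t\text{ the label }y).$$
*Suppose that entry $s$ affects only $x_t$. Suppose that entry $r$ affects neither $x_t$, nor $h_i$, nor an earlier instance seen by $i$. Then $F$ $Q$-separates $r$ from $s$, where $Q$ bounds the number of possible public records.*

PROOF. For each record $R$, let $u(\omega,R)$ indicate that $E_t$ holds and the record before round $t$ is $R$. This does not depend on $z_s$.

Let $v(\omega,R)$ indicate that agent $i$ would give $x_t$ the label $y$, given $\omega$, its own data and the record $R$. Use a fixed default for data on which the protocol is undefined. This does not depend on $z_r$.

We have $F(z)=\mathbb E_\omega\sum_Ru(\omega,R)v(\omega,R)$. This is an inner product of two vectors of squared norm at most $Q$. □

These lemmas give the main theorem.

**THEOREM 4 (Mutual Learnability Theorem).** *For every $N\ge3$, a class with finitely many labels is mutually learnable by $N$ agents if and only if its Littlestone dimension is finite.*

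PROOF. Sufficiency follows from either Theorem 2 or Theorem 3. For necessity, suppose that $d=\infty$ and that a protocol succeeds with parameters $M,p$. Fix $T$, and set $\varepsilon=1/T$ and $m=N+T$.

Use the concepts and instances of Theorem 1(b). For $t\le T$, a tuple $z$ of length $N+t$ specifies the inputs
$$h_i=g_{z_i}\quad(i\le N),\qquad x_\tau=\xi_{z_{N+\tau}}\quad(\tau\le t).$$
For each list $\pi$ of pairs before round $t$, let $F_{t,\pi,i}$ be the function of Lemma 6 with $y=y^*$. The number of these functions and the number of records are bounded independently of $n$. So we may take $n$ large and obtain a set $Z$ from Lemma 5.

Fix $t$ and write $q=N+t$. Group the $q$-tuples from $Z$ by their set of entries and by the order type of their first $q-1$ entries. Each group consists of $q$ tuples $z^1,\dots,z^q$, where the last entry of $z^j$ is its $j$th smallest. On input $z^j$, define
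$$\begin{aligned}A_j&=\Pr(E_t,\text{ and all agents give }x_t\text{ the label }y^*),\\B_j&=\Pr(E_t,\text{ and all agents give }x_t\text{ one other label}),\\C_j&=\Pr(E_t,\text{ and }x_t\text{ is contested}).\end{aligned}$$
A superscript $\pi$ will denote conditioning on the earlier pairs.

The tuple $z^{j+1}$ arises from $z^j$ by exchanging the last entry with the entry in an adjacent position $r$. Position $r$ specifies either an initial concept, given to one agent, or an earlier instance, seen by two. Since $N\ge3$, for each $\pi$ there is an agent $i$ who did not receive it. Lemmas 5 and 6 give
$$A^\pi_{j+1}\le F_{t,\pi,i}(z^{j+1})\le F_{t,\pi,i}(z^j)+\varepsilon\le A^\pi_j+C^\pi_j+\varepsilon .$$
Average over $\pi$ and sum over $j<q$. Since $A_q+B_q+C_q\ge p$, we obtain
$$A_1+B_q+\sum_{j=1}^qC_j\ge p-q\varepsilon .\tag{3}$$

On input $z^1$, no initial concept gives $x_t$ the label $y^*$. On input $z^q$, all of them do. So the events counted by $A_1$ and $B_q$ make round $t$ bad. If $x_t$ is contested, at least $N-1$ of the $\binom N2$ pairs disagree on it. The round is then a mistake with conditional probability at least $2/N$. By (3), on a uniformly random member of the group,
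$$\Pr(E_t\text{ holds and round }t\text{ is bad})\ge\frac2N\Big(\frac p{N+t}-\varepsilon\Big).\tag{4}$$

Now choose all the inputs using one uniformly random ordering of $Z$. Its first $N+t$ entries form a uniformly random tuple, so (4) holds for every $t\le T$. Summing and using (2),
$$M+1\ge\frac2N\Big(p\sum_{t=1}^T\frac1{N+t}-1\Big).$$
This is false for large $T$. □

### 4.5 Analysis of the condition $N\ge3$

The proof used the third agent only to find somebody who missed each instance. Two agents see every instance together, and can use one as the boundary of a new concept. The next theorem shows both the power and a limit of this ability.

**THEOREM 5.** *For two agents:*

*(a) Every binary class of VC dimension at most one is mutually learnable with one mistake, by identical deterministic agents using a plain protocol.*

*(b) The right-continuous step functions $\mathbb R\to Y$ with at most $s\ge1$ jumps are mutually learnable with $2s$ mistakes.*

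*(c) The halfplanes in $\mathbb R^2$ are not mutually learnable.*

Thresholds on $\mathbb R$ have VC dimension one and infinite Littlestone dimension. So (a) shows that Theorem 4 fails for $N=2$, and (c) shows that finite VC dimension does not suffice either.

PROOF. (a) We use the structure of these classes described in [4]. Fix a reference concept in $H$, and identify each concept with the set where it differs from the reference. Thus $\emptyset\in H$. After the first mistake, at $x$, both agents adopt
$$c=\bigcap\{h'\in H:x\in h'\}.$$
No further mistake occurs. Name the initial concepts $h,g$ so that $x\in h\setminus g$. Clearly $c\subseteq h$. If some $x'$ lay in $(h\cap g)\setminus c$, then some $h'\in H$ would contain $x$ but not $x'$. The concepts $h,g,h',\emptyset$ would realize all four labelings of $\{x,x'\}$, which is impossible. Hence $h\cap g\subseteq c\subseteq h\cup g$, and the run is grounded.

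(b) After each mistake, cut the line at all mistake instances so far, assigning each cut point to the cell on its right. For each cell, each agent announces the first and last labels of its initial concept and whether that concept is constant there. On a cell where one of them is constant, both use that label, preferring agent 1. On any other cell, agent 1 uses its initial concept. Agent 2 uses agent 1's first label before its own first interior jump, and agent 1's last label from that jump onward. The run is grounded.

A further mistake at $x$ lies in a cell of the second kind. Count the jumps of both initial concepts, with multiplicity. The cell has an interior jump at or before $x$ and another after $x$, since otherwise the two labels would agree. Cutting at $x$ therefore decreases
$$\sum_{\text{cells}}\max(0,\ \text{number of interior jumps}-1).$$
This sum is at most $2s-1$ after the first mistake, so there are at most $2s$ mistakes in all.

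(c) Suppose a protocol succeeds with parameters $M,p$, and absorb the random roles into $\omega$. Let $z=(a,b,a_1,b_1,\dots,a_t,b_t)$ specify the instances $x_\tau=(a_\tau,b_\tau)$ and the following initial concepts. Agent 1 says 1 when the first coordinate exceeds $a$. Agent 2 says 1 when the second coordinate exceeds $b$. Otherwise they say 0.

Let $F_i$ be the probability that $E_t$ holds and agent $i$ says 1 at $x_t$. By Lemma 6, $F_1$ separates the position of $b$ from that of $b_t$, and $F_2$ separates the position of $a$ from that of $a_t$. Apply Lemma 5 to these functions for $t\le T$, with $m=4T+2$ and $\varepsilon=p/4$.

Let $a$ be the middle element of the lower half of $Z$, and $b$ the middle element of the upper half. In round $t$, put $a_t$ exactly $T+1-t$ places from $a$ in $Z$, and $b_t$ the same number of places from $b$. Choose the sides uniformly from $(-,-)$, $(-,+)$ and $(+,+)$, independently in each round. Within $z$, the entry $a_t$ is adjacent to $a$, and $b_t$ is adjacent to $b$.

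Fix the earlier instances, and regard $F_i$ as a function of the current sides. Lemma 5 gives
$$F_1(-,+)\le F_1(-,-)+\varepsilon,\qquad F_2(+,+)\le F_2(-,+)+\varepsilon .$$
Let $\beta$ be the probability that $E_t$ holds and round $t$ is bad. Both initial labels are 0 at $(-,-)$, so the round is bad there if either agent says 1. The opposite holds at $(+,+)$. At $(-,+)$, any disagreement is bad. Thus
$$\begin{aligned}\beta(-,-)&\ge F_1(-,-),\\\beta(-,+)&\ge F_2(-,+)-F_1(-,+),\\\beta(+,+)&\ge\Pr(E_t)-F_2(+,+).\end{aligned}$$
The sum is at least $p-2\varepsilon=p/2$. By (2), $M+1\ge Tp/6$ for every $T$, a contradiction. □

### 4.6 Discussion

First, the proof of Theorem 4 counts only bad rounds. Necessity therefore holds even if we tolerate a bounded number of grounding violations on presented instances, and any number on other instances.

Second, both of our algorithms leave one agent's initial concept intact. For three or more agents, then, any class that permits a grounded compromise also permits agreement on the concept of one member.

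Third, the linear dependence on $d$ in Theorem 3 cannot be improved for plain protocols.

**THEOREM 6.** *There is a constant $c>0$ such that the following holds for $d\ge20$ and $N\ge2$. Let $H$ be the class of all binary concepts on $[d]$, which has dimension $d$. Suppose that, in every environment with random learners, a plain protocol is grounded and makes at most $M$ mistakes with probability at least $1/2$. Then $M\ge cNd$.*

PROOF. Draw $h,g\in H$ independently and uniformly. Give $h$ to $\lfloor N/2\rfloor$ agents and $g$ to the rest. Using random pairs, present instance 1 until it is uncontested, then instance 2, and so on. In a successful run, all $d$ stages end almost surely. Let $e_x$ be the common label of $x$ at the end of stage $x$. Grounding gives
$$e_x\in\{h(x),g(x)\}\quad\text{for all }x.\tag{5}$$

An agent's *log* lists the instance and its role in each of its mistakes. The instances are in nondecreasing order. For a small enough constant $\alpha>0$, the number of logs of length at most $\alpha d$ is at most
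$$2^{\alpha d}\binom{d+\lfloor\alpha d\rfloor}{d}\le1.05^d .$$
Call these logs *short*.

Fix the private coins, one agent from each group, and a short log for each. An agent's coins, initial concept and log determine $e$. In a run with these logs we therefore have $e=\Phi(h)=\Psi(g)$, for two fixed maps $\Phi,\Psi$.

For fixed $e$, the pairs $(h,g)$ satisfying (5) are the unit entries of the $d$th tensor power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, up to permuting rows and columns. Its spectral norm is $\varphi^d$, where $\varphi=(1+\sqrt5)/2$. By the Cauchy–Schwarz inequality, the number of pairs compatible with success and with the two logs is at most
$$\sum_e\varphi^d\sqrt{|\Phi^{-1}(e)|\,|\Psi^{-1}(e)|}\le(2\varphi)^d .$$
There are $4^d$ pairs in all. Summing over logs, the probability that the run succeeds and both chosen agents have short logs is at most $(1.05^2\varphi/2)^d\le0.9^d$.

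Suppose $M\le\alpha Nd/12$. In a successful run, at most $N/6$ agents have logs that are not short. Each group has at least $N/3$ agents, so at least a quarter of the pairs across the groups have two short logs. The success probability is then at most $4\cdot0.9^d<1/2$, a contradiction. □

## 5. CONCLUSION AND FUTURE WORK

Three or more agents who meet in pairs can form a grounded shared concept with boundedly many mistakes exactly when one agent could learn the class from a teacher. For such classes, anonymous agents with random learners need only exchange labels, and the cost is polynomial. For all other classes, the obstacle is that no instance is seen by everyone, and bounded messages cannot make up for it.

Several questions remain open. We have not characterized the classes learnable by two agents. For plain protocols with random learners, the optimal exponent of $N$ lies between 1 and 3. For arbitrary pairs, our bound is doubly exponential in $N$, and we do not know whether a polynomial bound exists. Finally, our results count mistakes only. It would be useful to know when a computationally efficient online learner yields an efficient mutual one.

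## 6. REFERENCES

[1] S. Aaronson. The complexity of agreement. In *Proc. STOC*, pages 634–643, 2005.

[2] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *Proc. STOC*, 2019. arXiv:1806.00949.

[3] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36(3):147–181, 1999.

[4] S. Ben-David. 2 notes on classes with Vapnik-Chervonenkis dimension 1. arXiv:1507.05307, 2015.

[5] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Proc. COLT*, 2009.

[6] N. Collina, S. Goel, V. Gupta, and A. Roth. Tractable agreement protocols. arXiv:2411.19791, 2024.

[7] F. Cucker, S. Smale, and D.-X. Zhou. Modeling language evolution. *Foundations of Computational Mathematics*, 4(3):315–343, 2004.

[8] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 16:2377–2404, 2015.

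[9] D. Dmitriev, H. E. Franck, C. Heinzler, and A. Sanyal. Learning in an echo chamber: Online learning with replay adversary. arXiv:2509.25135, 2025.

[10] M. Dufay, D. Ghinea, and A. Paramonov. General convex agreement with near-optimal communication. arXiv:2602.21411, 2026.

[11] G. N. Frederickson and N. A. Lynch. Electing a leader in a synchronous ring. *Journal of the ACM*, 34(1):98–115, 1987.

[12] C. V. Goldman and J. S. Rosenschein. Mutually supervised learning in multiagent systems. In *Adaptation and Learning in Multi-Agent Systems*, pages 85–96. Springer, 1996.

[13] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

[14] W. Hodges. *A Shorter Model Theory*. Cambridge University Press, 1997.

[15] B. Juba and S. Vempala. Semantic communication for simple goals is equivalent to on-line learning. In *Proc. ALT*, 2011.

[16] D. M. Kane, R. Livni, S. Moran, and A. Yehudayoff. On communication complexity of classification problems. In *Proc. COLT*, 2019. arXiv:1711.05893.

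[17] A. Korman and R. Vacus. Early adapting to trends: Self-stabilizing information spread using passive communication. arXiv:2203.11522, 2022.

[18] J.-L. Krivine and B. Maurey. Espaces de Banach stables. *Israel Journal of Mathematics*, 39:273–295, 1981.

[19] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[20] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[21] A. Puglisi, A. Baronchelli, and V. Loreto. Cultural route to the emergence of linguistic categories. *Proceedings of the National Academy of Sciences*, 105(23):7936–7940, 2008.

[22] S. Shelah. *Classification Theory and the Number of Non-Isomorphic Models*. North-Holland, 1978.

[23] J. Wang and L. Gasser. Mutual online concept learning for multiple agents. In *Proc. AAMAS*, 2002.
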